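\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Sharp Uniqueness Criteria for Quadratic Mean Field Games\\ with Distribution-Dependent Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the Lasry--Lions uniqueness theorem remains true for mean field games (MFGs) whose volatility depends on the distribution of the players. We work on the torus, in any dimension and for any horizon, with the quadratic Hamiltonian and with classical solutions of positive density. For a smooth local diffusion coefficient $a(m(t,x))>0$ with $(ra(r))'>0$, uniqueness holds for all strictly monotone running costs and all monotone terminal costs, local or nonlocal, if and only if $a$ satisfies an explicit $3\times3$ matrix inequality. For $a(r)=\nu+r^\gamma$ with $\nu\ge0$ and $\gamma>-1$, the inequality reads $0\le\gamma\le\gamma_*$, where $\gamma_*=0.6517\ldots$ is a root of $\gamma^3-7\gamma^2-2\gamma+4$. For a smooth, positive definite, nonlocal diffusion matrix which is continuous under weak convergence of measures, the same uniqueness property holds only if the matrix does not depend on the distribution. In dimension one, for $\nu>0$, $0<\gamma\le\gamma_*$ and regularizing monotone costs, we also obtain global existence.

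\vskip 3mm
\noindent{\bf Keywords } FBPDEs, MFGs, Lasry--Lions monotonicity, density-dependent diffusion, porous medium equation

\noindent{\bf 2020 MR Subject Classification } 35Q89, 49N80, 35K55, 35A02
\end{abstract}

\section{Introduction}

This paper is concerned with the following forward-backward partial differential equations (FBPDEs) on $[0,T]\times\T^n$:
\begin{equation}\label{mfg}
\left\{
\begin{aligned}
&\partial_tu+\sum_{i,j=1}^na_{ij}(t,x,m(t))\,\partial_{ij}u-\frac12|Du|^2+f(t,x,m(t))=0,\\
&\partial_tm-\sum_{i,j=1}^n\partial_{ij}\big[a_{ij}(t,x,m(t))\,m\big]-\dv(mDu)=0,\\
&m(0)=m_0,\qquad u(T,x)=g(x,m(T)).
\end{aligned}
\right.
\end{equation}
They describe the equilibria of a mean field game (MFG) in which a player controls
\[
dZ_t=\alpha_t\,dt+\sigma(t,Z_t,m(t))\,dW_t,\qquad a=\tfrac12\sigma\sigma^*,
\]
and pays $\mathbb E\big[\int_0^T(\frac12|\alpha_t|^2+f(t,Z_t,m(t)))\,dt+g(Z_T,m(T))\big]$.

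If $a$ does not depend on $m$, the theorem of Lasry and Lions \cite{LL} gives uniqueness for monotone costs, whatever their size and whatever the horizon. Lasry and Lions also proposed letting the volatility depend on $m$. Huang and Tang \cite{HT} proved existence in that setting, for a nonlocal dependence and general Hamiltonians. Their uniqueness theorem, however, assumes that $\sigma$ is independent of $m$. The obstacle is that the usual duality computation for two solutions produces the extra term
\[
\int\sum_{i,j}\big[a_{ij}(t,x,m^2)-a_{ij}(t,x,m^1)\big]\big(m^1\partial_{ij}u^2-m^2\partial_{ij}u^1\big)\,dx,
\]
which has no sign and contains the Hessians of the value functions.

Our main result decides when the Lasry--Lions theorem holds in the local case $a_{ij}=a(m(t,x))\delta_{ij}$, where $a>0$ is smooth and $\Phi(r):=ra(r)$ satisfies $\Phi'>0$. System \eqref{mfg} has at most one classical solution with positive density, for every strictly monotone $f$, every monotone $g$ and every $m_0$, if and only if there is a constant $c\in\R$ such that
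\begin{equation}\label{matrix}
M_c(r):=\begin{pmatrix}
1& c-\frac12ra' & -\frac12r^2a''\\[2pt]
c-\frac12ra' & a\Phi' & ra'\Phi'+\frac12ra\Phi''\\[2pt]
-\frac12r^2a'' & ra'\Phi'+\frac12ra\Phi'' & r\Phi'\Phi''
\end{pmatrix}\ge0\qquad\text{for all }r>0
\end{equation}
(see Theorem~\ref{thm:main}). The condition involves neither the dimension, nor the horizon, nor the size of the data. For $a(r)=\nu+r^\gamma$ with $\nu\ge0$ and $\gamma>-1$, it holds exactly when $0\le\gamma\le\gamma_*=0.6517\ldots$ (see Theorem~\ref{thm:power}). Thus the Lasry--Lions theorem is true when the Fokker--Planck (FP) equation has the diffusion $\Delta m^{3/2}$, and false when it has the diffusion $\Delta m^2$.

For smooth nonlocal volatilities of the kind considered in \cite{HT} the answer is different: every dependence on $m$, however weak, produces two solutions for some smooth monotone costs (see Theorem~\ref{thm:nonlocal}). In particular, mollifying the density inside an admissible local volatility can destroy uniqueness (see Example~\ref{ex}). We also prove global well-posedness in dimension one for $\nu>0$, $0<\gamma\le\gamma_*$ and regularizing monotone costs (see Theorem~\ref{thm:exist}).

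The Lasry--Lions argument has been extended in several directions. Porretta \cite{Por} proved uniqueness of weak solutions. Lions \cite{Lions} gave a matrix condition for Hamiltonians which depend locally on $m$; see also Achdou and Porretta \cite{AP} and Lions and Souganidis \cite{LS}. Condition \eqref{matrix} plays the same role for the diffusion coefficient, which does not depend on $m$ in those works. Other notions of monotonicity are developed in \cite{GMMZ,GM}, and examples of non-uniqueness for non-monotone costs are given by Bardi and Fischer \cite{BF}. Mou, Zhang and Zhou treated controlled volatility under Lasry--Lions monotonicity with a separable Hamiltonian \cite{MZZ}, and general master equations for short time \cite{MZZ2}. Bensoussan, Huang, Tang and Yam \cite{BHTY} obtained global well-posedness with a distribution-dependent diffusion, under a monotonicity condition on the Pontryagin system which constrains the costs and the dynamics jointly. We know of no earlier result in which Lasry--Lions monotonicity of the costs alone gives uniqueness for a distribution-dependent volatility.

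Sufficiency of \eqref{matrix} rests on the unknown $\psi=u+Q(m)$, where $rQ'(r)=a(r)+c$. In the variables $(\psi,m)$ the Hessian of the value function drops out of the duality computation, and \eqref{matrix} makes the system monotone. For constant $a$, adding a multiple of $\log m$ to $u$ goes back to Nelson \cite{Nel}. Nonlinear versions occur in the entropy of Bresch and Desjardins \cite{BD} and in the generalized Hopf--Cole transformation of L\'eger and Li \cite{LeLi}. Bansil and M\'esz\'aros \cite{BM} found hidden monotonicity in MFGs by transformations which do not depend on $m$. For necessity, we show that when \eqref{matrix} fails the dissipation has the wrong sign along a suitable cycle of compressions and expansions of the population. We then convert this cycle into two equilibria. The passage between the constant $c$ and cycles is an elementary case of the dissipativity theory of Willems \cite{Wil}.

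The rest of the paper has three sections. Section~\ref{sec:local} proves the criterion for local volatilities. Section~\ref{sec:nonlocal} deals with nonlocal volatilities. Section~\ref{sec:app} treats MFGs of porous medium type and their master field.

\subsection{Notations}
Let $\T^n=\R^n/\mathbb Z^n$, and let $\mathcal P$ be the set of probability measures on $\T^n$ with the Kantorovich--Rubinstein distance $d_1$. Let $\mathcal D$ be the set of positive continuous probability densities. Integrals without a domain are over $\T^n$, and $\la\varphi,\mu\ra=\int\varphi\mu\,dx$. A \emph{classical solution} of \eqref{mfg} is a pair $u,m\in C^{1,2}([0,T]\times\T^n)$ which satisfies the system pointwise, with $m(t)\in\mathcal D$ for all $t$.

The costs assign continuous functions $f(t,\cdot,m)$ and $g(\cdot,m)$ to each $m\in\mathcal D$. They may be local or nonlocal. We call $f$ \emph{monotone} if
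\[
\la f(t,\cdot,m^2)-f(t,\cdot,m^1),\,m^2-m^1\ra\ge0,\qquad t\in[0,T],\quad m^1,m^2\in\mathcal D,
\]
and \emph{strictly monotone} if the inequality is strict for $m^1\ne m^2$. The same terms apply to $g$. The costs have \emph{smooth kernels} if $f=\int F(t,x,y)m(dy)$ and $g=\int G(x,y)m(dy)$ with $F,G\in C^\infty$.

\section{Uniqueness for FBPDEs with local volatility}\label{sec:local}

We use the following assumptions.

\medskip
\textbf{(A1)} $a_{ij}(t,x,m)=a(m(x))\delta_{ij}$, where $a\in C^\infty(0,\infty)$ is positive and $\Phi(r)=ra(r)$ satisfies $\Phi'>0$.

\medskip
\textbf{(A2)} There is $c\in\R$ such that the matrix $M_c(r)$ in \eqref{matrix} is positive semidefinite for all $r>0$.

\medskip
Assumption (A1) makes both equations parabolic. The main result is as follows.

\begin{theorem}\label{thm:main}
Let Assumption (A1) hold, and let $n\ge1$ and $T>0$.
\begin{enumerate}
\item[(i)] Suppose that (A2) holds, $f$ is strictly monotone and $g$ is monotone. Then, for every $m_0$, FBPDEs \eqref{mfg} have at most one classical solution. If the constant in (A2) satisfies $2c<ra'(r)$ for all $r>0$, it is enough that $f$ be monotone.
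\item[(ii)] Suppose that (A2) fails. Then there are a strictly monotone $f$ and a monotone $g$, both with smooth kernels, for which FBPDEs \eqref{mfg} with $m_0\equiv1$ have two distinct classical solutions of class $C^\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
For constant $a$, (A2) holds whenever $|c|\le a$, and the choice $c=-a$ gives back the proof of Lasry and Lions. The quadratic form of the Hamiltonian is essential to our proof of (i). The costs in (ii) are nonlocal and $f$ depends on time. We do not determine the sharp condition within the smaller class of local costs.
\end{remark}

Throughout the proof we write
\[
a_1:=ra',\qquad b:=\Phi'=a+a_1,\qquad\kappa:=r\Phi'',\qquad\text{so that}\quad ra_1'=\kappa-a_1,\quad rb'=\kappa .
\]
For $P,X,Y\in\R^n$ we set
\begin{equation}\label{B}
\begin{split}
\B_c(r;P,X,Y):={}&|P|^2+(2c-a_1)P\cdot X+(2a_1-\kappa)P\cdot Y\\
&+ab|X|^2+(2a_1b+a\kappa)X\cdot Y+b\kappa|Y|^2 .
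\end{split}
\end{equation}
This is the quadratic form of $M_c(r)$, summed over the $n$ components. Hence (A2) says that $\B_c\ge0$ for some $c$. Note that $\B_c=\B_0+2cP\cdot X$.

\subsection{Sufficiency}

Fix $c\in\R$. Put $\lambda:=a+c$, let $Q$ be a primitive of $\lambda(r)/r$, and set $\psi:=u+Q(m)$. The FP equation gives
\[
\partial_tQ(m)=Q'(m)\Delta\Phi(m)+\lambda(m)\Delta u+DQ(m)\cdot Du .
\]
When this is added to the equation for $u$, the term $a(m)\Delta u$ cancels. The two equations in \eqref{mfg} become
\begin{equation}\label{psi}
\partial_t\psi=\A_1(\psi,m)-f,\qquad\partial_tm=\A_2(\psi,m),
\end{equation}
where
\begin{align*}
\A_1(\psi,m)&:=c\Delta\psi+\tfrac12|D\psi|^2-c\Delta Q(m)-\tfrac12|DQ(m)|^2+Q'(m)\Delta\Phi(m),\\
\A_2(\psi,m)&:=\dv\big(mD\psi+(a_1(m)-c)Dm\big).
\end{align*}
Both parts of the theorem rest on the next identity.

\begin{lemma}\label{lem:id}
Let Assumption (A1) hold, and let $\psi,m,w,\mu\in C^2(\T^n)$ with $m>0$. Denote by $\A_i'$ the derivative of $\A_i$ at $(\psi,m)$ in the direction $(w,\mu)$, and set
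\begin{equation}\label{PXY}
\eta:=\frac\mu m,\qquad P:=D\big(w+(a_1(m)-c)\eta\big),\qquad X:=D\eta,\qquad Y:=\eta\,\frac{Dm}m .
\end{equation}
Then
\[
\la\A_1',\mu\ra+\la\A_2',w\ra=-\int m\,\B_c(m;P,X,Y)\,dx .
\]
\end{lemma}

\begin{proof}
All coefficients below are evaluated at $m$. We have
\begin{align}
\A_1'&=c\Delta w+D\psi\cdot Dw-c\Delta(\lambda\eta)-DQ\cdot D(\lambda\eta)+Q''\mu\,\Delta\Phi+Q'\Delta(b\mu),\notag\\
\A_2'&=\dv(\mu D\psi+mDw)+\Delta\big((a_1-c)\mu\big).\label{A2}
\end{align}
In the pairing, the two terms with $D\psi$ cancel, and so do $c\mu\Delta w$ and $-cw\Delta\mu$. Since $Q'\mu=\lambda\eta$ and $Q''\mu^2=(a_1-\lambda)\eta^2$, integration by parts shows that $-\la\A_1',\mu\ra-\la\A_2',w\ra$ is the integral of
\[
Dw\cdot\big[mDw+D(a_1\mu)\big]+D(\lambda\eta)\cdot\big[D(b\mu)-cD\mu+\mu DQ\big]+D\big((a_1-\lambda)\eta^2\big)\cdot D\Phi .
\]
The chain rule gives
\begin{align*}
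&D\mu=m(X+Y),\qquad D(a_1\mu)=m(a_1X+\kappa Y),\qquad D(b\mu)=m\big(bX+(b+\kappa)Y\big),\\
&\mu DQ=m\lambda Y,\qquad D(\lambda\eta)=\lambda X+a_1Y,\qquad Dw=P-(a_1-c)X-(\kappa-a_1)Y .
\end{align*}
So the integrand is $m$ times
\begin{align*}
&\big[P-(a_1-c)X-(\kappa-a_1)Y\big]\cdot\big[P+cX+a_1Y\big]\\
&\quad+\big[\lambda X+a_1Y\big]\cdot\big[(b-c)X+(a+b+\kappa)Y\big]+2b(a_1-\lambda)X\cdot Y+b(\kappa-2a_1)|Y|^2 .
\end{align*}
Expanding with $\lambda=a+c$ and $b=a+a_1$ yields \eqref{B}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (i)]
Take $c$ from (A2). The quadratic form of $M_c(r)$ at the vector $(b,1,0)$ equals $2b\lambda$. Hence $\lambda\ge0$, and $Q$ is nondecreasing.

Let $(u^1,m^1)$ and $(u^2,m^2)$ be classical solutions. Put $\psi^i=u^i+Q(m^i)$, $w=\psi^2-\psi^1$, $\mu=m^2-m^1$ and $(\psi_\theta,m_\theta)=(\psi^1+\theta w,m^1+\theta\mu)$. Let $(P_\theta,X_\theta,Y_\theta)$ be given by \eqref{PXY} with $m=m_\theta$. By \eqref{psi} and Lemma~\ref{lem:id},
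\begin{equation}\label{energy}
\frac d{dt}\la w,\mu\ra=-\int_0^1\!\!\int m_\theta\,\B_c(m_\theta;P_\theta,X_\theta,Y_\theta)\,dx\,d\theta-\la f(t,\cdot,m^2)-f(t,\cdot,m^1),\mu\ra .
\end{equation}
Both terms on the right are nonpositive. Moreover, $\la w,\mu\ra(0)=0$, and at time $T$
\begin{equation}\label{terminal}
\la w,\mu\ra=\la g(\cdot,m^2)-g(\cdot,m^1),\mu\ra+\la Q(m^2)-Q(m^1),\mu\ra\ge0 .
\end{equation}
So both terms on the right of \eqref{energy} vanish for every $t$. If $f$ is strictly monotone, this gives $\mu=0$.

Suppose instead that $2c<a_1$ everywhere. The nonnegative form $\B_c$ vanishes at $(P_\theta,X_\theta,Y_\theta)$ for all $(\theta,t,x)$, so its gradient in $P$ vanishes there. This means $2Dw+a_1X_\theta+\kappa Y_\theta=0$, that is, $m_\theta Dw=-\frac12D(a_1(m_\theta)\mu)$. We insert this in \eqref{A2} and integrate in $\theta$:
\[
\partial_t\mu=\Delta(k\mu)+\dv(\mu D\psi_{1/2}),\qquad k:=\int_0^1\Big(\frac12a_1(m_\theta)-c\Big)d\theta>0 .
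\]
This linear equation is uniformly parabolic with bounded coefficients, and $\mu(0)=0$. Thus $\mu=0$ again.

In both cases $u^2-u^1$ solves a homogeneous linear backward parabolic equation with zero terminal value. Therefore $u^1=u^2$.
\end{proof}

\subsection{Necessity}

The proof of (ii) has four parts. We first reduce non-uniqueness to two inequalities for the linearized system. We then find a scalar cycle along which $\B_0$ has negative integral, and embed it in a flow of densities. This gives the first inequality only on average in time, and the last part obtains it at every time.

\subsubsection{Reduction to the linearized system}\label{sec:red}

In this part, $(a_{ij})$ may be any positive definite matrix such that $a_{ij}(t,x,m_\theta)$ is smooth in $(t,x,\theta)$ whenever $m_\theta(x)$ is a smooth family of positive densities with a finite dimensional parameter $\theta$.

A \emph{flow} is a smooth function $m(t,x)>0$ with $\int m\,dx=1$. A \emph{variation} is a smooth function $\mu(t,x)$ with $\int\mu\,dx=0$. The operator $L_m:=\dv(mD\,\cdot)$ is invertible on smooth functions of mean zero. For a flow $m$ we define
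\begin{equation}\label{uV}
\begin{split}
u[m]&:=L_m^{-1}\Big(\partial_tm-\sum_{i,j}\partial_{ij}(a_{ij}m)\Big),\\
V[m]&:=-\partial_tu[m]-\sum_{i,j}a_{ij}\partial_{ij}u[m]+\frac12|Du[m]|^2 .
\end{split}
\end{equation}
Then $(u[m],m)$ solves the two equations of \eqref{mfg} with the running cost $V[m](t,x)$. By elliptic regularity, $u[m]$ and $V[m]$ are smooth along smooth families of flows. We write $u'[m]\mu$ and $V'[m]\mu$ for their derivatives along $m+\eps\mu$ at $\eps=0$.

\begin{lemma}\label{lem:real}
Let $m$ be a flow and $\hat\mu$ a variation on $[0,T]$, and put $\mu=t\hat\mu$. Suppose that
\begin{equation}\label{two}
\la V'[m]\mu,\hat\mu\ra(t)>0\quad\text{for all }t\in[0,T],\qquad\la u'[m]\mu,\hat\mu\ra(T)>0 .
\end{equation}
Then there are a strictly monotone $f$ and a monotone $g$, with smooth kernels, for which \eqref{mfg} with $m_0=m(0)$ has two distinct smooth solutions.
\end{lemma}

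\begin{proof}
We multiply $\hat\mu$ by a small positive constant. Then $m+\mu$ is a flow, and the differences $\Theta:=V[m+\mu]-V[m]$ and $v:=u[m+\mu]-u[m]$ satisfy
\[
\min_{[0,T]}\la\Theta,\hat\mu\ra>0,\qquad\la v,\hat\mu\ra(T)>0 .
\]
The two flows start from the same density, so their running costs must be made to agree at $t=0$. Write $\varphi^\circ=\varphi-\int\varphi\,dx$. For small $\delta>0$ set
\[
\varrho:=L_{m(0)}\Theta(0),\qquad\alpha(t):=\delta^2\big(e^{-t/\delta}-1+t/\delta\big),\qquad\tilde m:=m+\mu+\alpha\varrho .
\]
We have $\dot\alpha=\delta(1-e^{-t/\delta})$, $\ddot\alpha=e^{-t/\delta}$, $0\le\alpha\le t\dot\alpha$ and $t\ddot\alpha\le\dot\alpha$. By \eqref{uV},
\[
V[\tilde m]=-\ddot\alpha\,L_{\tilde m}^{-1}\varrho+R(t,x,\alpha,\dot\alpha),
\]
where $R$ is smooth, does not depend on $\delta$, and satisfies $R(t,x,0,0)=V[m+\mu]$. Also $L_{\tilde m(t)}^{-1}\varrho=\Theta^\circ(t)+O(t)$. Hence, uniformly in $(t,x)$,
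\[
(V[\tilde m]-V[m])^\circ=(1-\ddot\alpha)\Theta^\circ+O(\dot\alpha)=(1-e^{-t/\delta})\big(\Theta^\circ+O(\delta)\big).
\]
Likewise $\tilde m-m=t(\hat\mu+O(\delta))$ and $u[\tilde m]-u[m]=v+O(\delta)$. For a fixed small $\delta$ we may therefore write
\[
(V[\tilde m]-V[m])^\circ=th,\qquad\tilde m-m=t\tilde\mu,
\]
with $h$ and $\tilde\mu$ smooth and $\la h,\tilde\mu\ra>0$ on $[0,T]$. Adding a function of $t$ to $u[\tilde m]$, we get $\tilde u$ such that $(\tilde u,\tilde m)$ solves the two equations with the running cost $V[m]+th$. The function $\tilde v:=(\tilde u-u[m])(T)$ satisfies $\la\tilde v,\tilde\mu(T)\ra>0$.

Let $\Gamma$ be a positive multiple of the heat kernel of $\T^n$ at time $1$, so small that $\bar h:=h-\Gamma*\tilde\mu$ satisfies $\la\bar h,\tilde\mu\ra>0$ on $[0,T]$. For $\mathfrak m\in\mathcal P$ define
\begin{align*}
f(t,\cdot,\mathfrak m)&:=V[m](t)+\Gamma*(\mathfrak m-m(t))+\frac{\la\bar h(t),\mathfrak m-m(t)\ra}{\la\bar h(t),\tilde\mu(t)\ra}\,\bar h(t),\\
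g(\cdot,\mathfrak m)&:=u[m](T)+\frac{\la\tilde v,\mathfrak m-m(T)\ra}{T\la\tilde v,\tilde\mu(T)\ra}\,\tilde v .
\end{align*}
These costs have smooth kernels and are monotone. The cost $f$ is strictly monotone because all Fourier coefficients of $\Gamma$ are positive. Both $(u[m],m)$ and $(\tilde u,\tilde m)$ solve \eqref{mfg}, and $\tilde m\ne m$.
\end{proof}

\subsubsection{A cycle with negative dissipation}

From here to the end of the section, (A1) holds and (A2) fails. It is enough to obtain \eqref{two} for $n=1$, since functions on $\T$ can be regarded as functions of $x_1$ on $\T^n$.

\begin{lemma}\label{lem:cycle}
There are $\tau>0$ and smooth $\tau$-periodic functions $r>0$, $\xi$, $\zeta$ such that
\[
J:=\int_0^\tau\B_0\big(r;-\xi'/r,\;r\xi,\;\zeta\big)\,ds<0 .
\]
\end{lemma}

\begin{proof}
For $r>0$ and real $P,X,Y$ with $PX\ne0$, let $\beta:=\B_0(r;P,X,Y)/(PX)$. Suppose that $\sup_{PX<0}\beta\le\inf_{PX>0}\beta$, and choose $-2c$ between these two numbers. Then $\B_c=\B_0+2cPX\ge0$ whenever $PX\ne0$, and hence everywhere by continuity. This would be (A2). So there are points $(r_\pm;P_\pm,X_\pm,Y_\pm)$ with $P_+X_+>0>P_-X_-$ and $\beta_+<\beta_-$.

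Consider the two arcs
\[
r=r_\pm,\qquad\xi'=-r_\pm^2\frac{P_\pm}{X_\pm}\,\xi,\qquad\zeta=r_\pm\frac{Y_\pm}{X_\pm}\,\xi .
\]
Along them $(-\xi'/r,r\xi,\zeta)$ is a multiple of $(P_\pm,X_\pm,Y_\pm)$, so the integrand of $J$ is $-\beta_\pm\xi\xi'$. Let $\xi$ increase from $1$ to $2$ along the arc $-$, and return to $1$ along the arc $+$. This gives $J=\frac32(\beta_+-\beta_-)<0$. Now extend the three functions periodically and mollify them. Since $\xi$ is Lipschitz continuous, the inequality persists by dominated convergence.
\end{proof}

\subsubsection{From the cycle to a flow}

Let $m$ be a flow and $\mu$ a variation, and take $c=0$. With $\psi=u[m]+Q(m)$, equations \eqref{psi} hold with $f=V[m]$. We differentiate them along $m+\eps\mu$, denote the derivative of $\psi$ by $w$, and put $\chi:=w+a_1\eta$. Then $P=\partial_x\chi$, and Lemma~\ref{lem:id} gives
\begin{equation}\label{power}
\la V'[m]\mu,\mu\ra=-\frac d{dt}\int m\,(\chi\eta-a_1\eta^2)\,dx-\int m\,\B_0(m;P,X,Y)\,dx .
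\end{equation}
The function $\chi$ is the derivative of $\phi:=\psi+a(m)$, and the FP equation reads $\partial_tm=\partial_x(m\partial_x\phi)$. Its linearization is
\begin{equation}\label{lin}
m\,(\partial_t\eta-\partial_x\phi\,\partial_x\eta)=\partial_x(mP).
\end{equation}

Suppose now that $m$ and $\mu$ are even in $x$. Then $\phi$ and $\chi$ are even. The mass coordinate $q(t,x):=\int_0^xm(t,y)\,dy$ satisfies $\partial_tq=\partial_x\phi\,\partial_xq$. Write $m=\rho(t,q)$ and regard $\eta$ as a function of $(t,q)$. By \eqref{PXY} and \eqref{lin},
\begin{equation}\label{lag}
P=\frac1\rho\int_0^q\partial_t\eta\,dq',\qquad X=\rho\,\partial_q\eta,\qquad Y=\eta\,\partial_q\rho,\qquad m\,dx=dq .
\end{equation}
Conversely, let $\rho>0$ and $\eta$ be smooth, even and $1$-periodic in $q$, with $\int\rho^{-1}dq=1$ and $\int\eta\,dq=0$. They arise from an even flow and an even variation through $x=\int_0^q\rho^{-1}dq'$.

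We fix a smooth nondecreasing function $\omega$ with $\omega=0$ on $(-\infty,0]$ and $\omega=1$ on $[1,\infty)$.

\begin{lemma}\label{lem:pump}
There are $S>2$, an even flow $m^*$ and an even variation $\mu^*$ on $\R\times\T$ with the following properties. For times outside $[1,S-1]$ we have $(m^*,\mu^*)=(1,0)$, and the function $p^*:=\la V'[m^*]\mu^*,\mu^*\ra$ satisfies $\int_0^Sp^*\,ds>0$.
\end{lemma}

\begin{proof}
Take $(r,\xi,\zeta)$ from Lemma~\ref{lem:cycle}. If $q_0>0$ is small, there is a smooth positive function $R(s,q)$, $\tau$-periodic in $s$ and even in $q\in\T$, with $\int R^{-1}dq=1$ and $R(s,q)=r(s)$ for $|q|\le q_0$. Let $\eta_0(q)$ be smooth, even, of mean zero, and equal to $1$ for $|q|\le q_0$. Let $\vartheta(q)$ be smooth, even and supported in $\{|q|<q_0\}$. The function $E_k:=k^{-2}\partial_q(\vartheta\sin kq)$ is even and has mean zero. It satisfies
\[
E_k=O(k^{-1}),\qquad E_k'=-\vartheta\sin kq+O(k^{-1}),\qquad k^2\int_0^qE_k\,dq'=\vartheta\sin kq .
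\]
For large $k$ and $s=k^2t$, define
\[
\eta:=\eta_0(q)+\xi(s)E_k(q),\qquad\frac1\rho:=\frac1{R(s,q)}-\frac{\zeta(s)}{r(s)^2}E_k(q).
\]
This gives an even pair $(m,\mu)$ with time period $\tau_k=\tau/k^2$. For $|q|\le q_0$ we have $\rho=r+O(k^{-1})$ and, by \eqref{lag},
\[
(P,X,Y)=-\vartheta(q)\sin kq\;\big(-\xi'/r,\;r\xi,\;\zeta\big)+O(k^{-1}).
\]
Elsewhere $\rho=R$ and $(P,X,Y)=(0,R\eta_0',\eta_0\partial_qR)$. Consequently
\[
\lim_{k\to\infty}\int_0^\tau\!\!\int\B_0(\rho;P,X,Y)\,dq\,ds=C_0+\frac J2\int\vartheta^2dq,
\]
where $C_0$ does not depend on $\vartheta$. We choose $\vartheta$ so that the limit is negative, and then fix a large $k$. By \eqref{power} and periodicity, the integral of $\la V'[m]\mu,\mu\ra$ over one period is a number $G>0$.

For an integer $N\ge1$, put $\omega_N(t):=\omega(t-1)\,\omega(N\tau_k+3-t)$ and
\[
(m^*,\mu^*):=\big(1+\omega_N(m-1),\;\omega_N\mu\big),\qquad S:=N\tau_k+4 .
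\]
The operations in \eqref{uV} are local in time. So the interval $[2,N\tau_k+2]$ contributes $NG$ to $\int_0^Sp^*$. By periodicity, the contribution of the two transition layers does not depend on $N$. It remains to take $N$ large.
\end{proof}

\subsubsection{Positivity at every time}

We now run the pair $(m^*,\mu^*)$ on a small scale just before time $T$, and add a long wave which compensates for the changes of sign of $p^*$.

\begin{proof}[Proof of Theorem~\ref{thm:main} (ii)]
Let $j$ be a large multiple of $4$, let $\Lambda>0$, and let $y$ be a smooth function on $[0,T]$. With $s:=S-j^2(T-t)$, set
\[
m(t,x):=m^*(s,jx),\qquad\mu_1:=\Lambda\mu^*(s,jx),\qquad\mu_2:=y(t)\,m\cos2\pi q,\qquad\mu:=\mu_1+\mu_2,
\]
where $q$ is the mass coordinate of $m$. Note that $q(t,x+\frac14)=q(t,x)+\frac14$.

\emph{Step 1: a lower bound.} By parabolic scaling, $\la V'[m]\mu_1,\mu_1\ra=j^2\Lambda^2p^*(s)$. The translation by $\frac12$ preserves $m$ and $\mu_1$ and changes the sign of $\mu_2$. Hence the cross terms between $\mu_1$ and $\mu_2$ vanish.

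For $\mu_2$ we have $\eta=y\cos2\pi q$, and \eqref{lag} gives
\[
P=\frac{\dot y\sin2\pi q}{2\pi m},\qquad|X|\le C|y|,\qquad|Y|\le Cj|y| .
\]
Integrating by parts and using the translation by $\frac14$, we find
\[
\int m\chi\eta\,dx=-\frac{y\dot y}{4\pi^2}\int\frac{\sin^22\pi q}m\,dx=-h(s)\,y\dot y,\qquad h(s):=\frac1{8\pi^2}\int\frac{dx}{m^*(s,x)} .
\]
Similarly $\int ma_1\eta^2dx=\frac12y^2\int m^*a_1(m^*)\,dx$. So \eqref{power} yields
\begin{equation}\label{lower}
\la V'[m]\mu,\mu\ra\ge j^2\Lambda^2p^*(s)+y\frac d{dt}\big(h(s)\dot y\big)-C_1(\dot y^2+j^2y^2),
\end{equation}
with $C_1$ independent of $j$, $\Lambda$ and $y$.

For $s\le1$ and for $s\ge S-1$ we have $m=1$ and $\mu=y\cos2\pi x$. There \eqref{uV} gives
\begin{equation}\label{flat}
\begin{split}
u'[m]\mu&=-\Big(\frac{\dot y}{4\pi^2}+b(1)y\Big)\cos2\pi x,\\
V'[m]\mu&=(\mathcal Ly)\cos2\pi x,\qquad\mathcal Ly:=\frac{\ddot y}{4\pi^2}+a_1(1)\dot y-4\pi^2a(1)b(1)y .
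\end{split}
\end{equation}

\emph{Step 2: choice of $y$ and $\Lambda$.} Let $y_0(t):=(e^{Kt}-1)/(e^{KT}-1)$, with $K$ so large that $\mathcal Ly_0>0$ on $[0,T]$. Put $K_1:=C_1+1+\dot y_0(T)\max|h'|$, and define $z(s)$ by
\[
(hz')'=\Lambda^2p^*-K_1\omega,\qquad z=0\ \text{ for }s\le0 .
\]
Then $z'(S)=8\pi^2\big(\Lambda^2\int_0^Sp^*-K_1\int_0^S\omega\big)$. By Lemma~\ref{lem:pump} we can fix $\Lambda$ so that
\begin{equation}\label{kick}
z'(S)>\dot y_0(T)+4\pi^2b(1).
\end{equation}
We take $y(t):=y_0(t)-j^{-2}z(s)$. For large $j$ we have $m(0)=1$ and $\mu(0)=0$, so $\hat\mu:=\mu/t$ is smooth.

\emph{Step 3: verification of \eqref{two} for large $j$.} For $s\le1$ we have $z''=-8\pi^2K_1\omega\le0$. Thus $z\le0$ and, since $\omega$ is nondecreasing, $|z|\le|z'|\le|z''|$. It follows that $y\ge y_0$ and
\[
\mathcal Ly\ge\mathcal Ly_0+\Big(\frac{j^2}{4\pi^2}-C\Big)|z''|>0 .
\]
By \eqref{flat}, $\la V'[m]\mu,\hat\mu\ra=\frac{y}{2t}\mathcal Ly>0$ in this range, including $t=0$.

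For $1\le s\le S$ we have $y=1+O(j^{-2})$ and $\dot y=\dot y_0-z'(s)=O(1)$. So \eqref{lower} gives
\[
j^{-2}\la V'[m]\mu,\mu\ra\ge\Lambda^2p^*+h'\dot y_0(T)-(hz')'-C_1+O(j^{-2})\ge1+O(j^{-2}) .
\]
Finally, by \eqref{flat} and \eqref{kick},
\[
\lim_{j\to\infty}\la u'[m]\mu,\mu\ra(T)=\frac12\Big(\frac{z'(S)-\dot y_0(T)}{4\pi^2}-b(1)\Big)>0 .
\]
Hence \eqref{two} holds, and Lemma~\ref{lem:real} provides the two solutions.
\end{proof}

\section{Non-uniqueness for FBPDEs with nonlocal volatility}\label{sec:nonlocal}

We now consider diffusion matrices which depend continuously on the measure, as in \cite{HT}.

\medskip
\textbf{(B1)} The matrix $a=(a_{ij})$ is symmetric, positive definite and continuous on $[0,T]\times\T^n\times\mathcal P$. For every $l$, the map $m\mapsto a(\cdot,\cdot,m)$ is of class $C^\infty$ from $\mathcal D$, with the supremum norm, into $C^l([0,T]\times\T^n)$.

\medskip
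An example is $a=A(t,x,K*m(x))$ with $A$ and $K$ smooth and $A$ positive definite.

\begin{theorem}\label{thm:nonlocal}
Let Assumption (B1) hold. FBPDEs \eqref{mfg} have at most one classical solution for every strictly monotone $f$, every monotone $g$ and every $m_0$ if and only if $a$ does not depend on $m$. If $a$ depends on $m$, there are two smooth solutions for some such $f$ and $g$ with smooth kernels.
\end{theorem}

\begin{proof}
If $a$ does not depend on $m$, this is the theorem of Lasry and Lions; see \cite{LL} and \cite[Subsection 2.2]{HT}. It follows from the identity
\[
\frac d{dt}\la u^2-u^1,m^2-m^1\ra=-\int\frac{m^1+m^2}2|Du^2-Du^1|^2dx-\la f(t,\cdot,m^2)-f(t,\cdot,m^1),m^2-m^1\ra .
\]
Suppose that $a$ depends on $m$. We shall verify \eqref{two}.

\emph{Step 1: a variation which raises the volatility where it lowers the density.} There are $t_0\in(0,T)$, $x_0\in\T^n$, a unit vector $e$ and $\mathfrak m_0,\mathfrak m_1\in\mathcal P$ such that $a_{ee}:=e\cdot ae$ satisfies
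\[
a_{ee}(t_0,x_0,\mathfrak m_1)>a_{ee}(t_0,x_0,\mathfrak m_0).
\]
Smooth positive densities which equal a given positive constant near $x_0$ are dense in $\mathcal P$. So we may assume that $\mathfrak m_0$ and $\mathfrak m_1$ are smooth and positive, with $\mathfrak m_0=2$ and $\mathfrak m_1=1$ on a small ball $B$ around $x_0$.

Let $\bar\mu:=\mathfrak m_1-\mathfrak m_0$. By the mean value theorem there is $\bar m$ on the segment from $\mathfrak m_0$ to $\mathfrak m_1$ such that
\[
d(t,x):=\partial_\eps|_{\eps=0}\,a_{ee}(t,x,\bar m+\eps\bar\mu)^2
\]
is positive at $(t_0,x_0)$. After shrinking $B$, we have $d>0$ on $I\times\bar B$ for an interval $I=[t_0-2\delta,t_0+2\delta]\subset(0,T)$. On $B$ the density $\bar m$ is constant and $\bar\mu=-1$.

\emph{Step 2: the inequalities away from $t_0$.} Regard $\bar m$ as a flow which is constant in time. For a smooth function $y(t)$, \eqref{uV} gives
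\begin{equation}\label{ode}
\la V'[\bar m](y\bar\mu),\bar\mu\ra=h\ddot y+h_1\dot y+h_0y,\qquad\la u'[\bar m](y\bar\mu),\bar\mu\ra=-h\dot y+h_2y .
\end{equation}
Here $h=-\la L_{\bar m}^{-1}\bar\mu,\bar\mu\ra>0$, and $h_0,h_1,h_2$ are bounded functions of $t$ which do not depend on $y$. Choose $y$ positive on $(0,T]$, with $y=e^{Kt}-1$ for $t\le t_0-\delta$ and $y=e^{-Kt}$ for $t\ge t_0+\delta$. For large $K$, the first expression in \eqref{ode} is positive for $|t-t_0|\ge\delta$, and the second is positive at $T$.

\emph{Step 3: oscillations near $t_0$.} Let $\vartheta(t,x)$ be smooth and compactly supported in $I\times B$. Put $E_k:=k^{-2}e\cdot D(\vartheta\sin(ke\cdot x))$, so that
\[
\int E_k\,dx=0,\qquad E_k=O(k^{-1}),\qquad DE_k=-\vartheta\sin(ke\cdot x)\,e+O(k^{-1}).
\]
For small $|\eps|$ and large $k$, the functions $\bar m_\eps:=\bar m+\eps y\bar\mu$ and $m_{k,\eps}:=\bar m_\eps(1+E_k)$ are flows. Let $\bar a$ and $a_k$ be the diffusion matrices along them, and let $\bar u:=u[\bar m_\eps]$ and $u_k:=u[m_{k,\eps}]$. All limits in this step are uniform in $(t,\eps)$, and they remain valid after differentiation in $t$ and $\eps$, because the phase $ke\cdot x$ does not involve these variables. By (B1), $a_k\to\bar a$ with all derivatives.

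We claim that
\begin{equation}\label{corr}
u_k-\tilde u_k\to0\ \text{ in }H^1(\T^n),\qquad\text{where }\tilde u_k:=\bar u-\bar a_{ee}E_k .
\end{equation}
Indeed, uniformly in $x$,
\[
m_{k,\eps}D\tilde u_k+\dv(a_km_{k,\eps})=\bar m_\eps D\bar u+\dv(\bar a\bar m_\eps)-F\sin(ke\cdot x)+o(1),
\]
where $F:=\bar m_\eps\vartheta\,(\bar ae-\bar a_{ee}e)$. Since $F\cdot e=0$, the divergence of $F\sin(ke\cdot x)$ is $\sin(ke\cdot x)\dv F$, which tends to zero in $H^{-1}$. Also $\partial_tm_{k,\eps}\to\partial_t\bar m_\eps$ uniformly. Hence $L_{m_{k,\eps}}(u_k-\tilde u_k)\to0$ in $H^{-1}$, and the mean of $u_k-\tilde u_k$ tends to zero. The density $m_{k,\eps}$ is bounded away from zero, and it is bounded together with its derivatives in $(t,\eps)$. The energy estimate, applied to this equation and successively to its derivatives in $(t,\eps)$, proves \eqref{corr}.

Put $\mu_k:=\bar\mu(1+E_k)$. Integration by parts gives
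\[
\la V[m_{k,\eps}],\mu_k\ra=\int\Big(-\mu_k\partial_tu_k+\dv(\mu_ka_k)\cdot Du_k+\frac12\mu_k|Du_k|^2\Big)dx .
\]
We insert \eqref{corr}. Terms linear in $\sin(ke\cdot x)$ tend to zero. The quadratic terms are
\[
\bar\mu\,\big(-\bar a_{ee}^2+\tfrac12\bar a_{ee}^2\big)\,\vartheta^2\sin^2(ke\cdot x).
\]
Since $\bar\mu=-1$ on $B$, the limit is $\la V[\bar m_\eps],\bar\mu\ra+\frac14\int\vartheta^2\bar a_{ee}^2\,dx$. Taking the derivative in $\eps$ at zero, we obtain, uniformly in $t$,
\begin{align*}
\la V'[m_{k,0}](y\mu_k),\mu_k\ra&\to h\ddot y+h_1\dot y+h_0y+\frac y4\int\vartheta^2\,d(t,x)\,dx,\\
\la u'[m_{k,0}](y\mu_k),\mu_k\ra&\to-h\dot y+h_2y .
\end{align*}
The new term is nonnegative, and a suitable $\vartheta$ makes it as large as we wish on $[t_0-\delta,t_0+\delta]$. For such a $\vartheta$ and large $k$, \eqref{two} holds with $m=m_{k,0}$ and $\hat\mu=(y/t)\mu_k$. Lemma~\ref{lem:real} completes the proof.
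\end{proof}

\section{Application to mean field games of porous medium type}\label{sec:app}

\subsection{The critical exponent}

The polynomial $\gamma^3-7\gamma^2-2\gamma+4$ has one root in each of $(-1,0)$, $(0,1)$ and $(7,8)$. Let $\gamma_*=0.6517\ldots$ be the root in $(0,1)$.

\begin{theorem}\label{thm:power}
Let $a_{ij}=(\nu+m(t,x)^\gamma)\delta_{ij}$ with $\nu\ge0$ and $\gamma>-1$, and let $n\ge1$ and $T>0$. FBPDEs \eqref{mfg} have at most one classical solution for all monotone $f$ and $g$ and all $m_0$ if and only if $0\le\gamma\le\gamma_*$.
\end{theorem}

\begin{proof}
Assumption (A1) holds. If $\gamma=0$, Theorem~\ref{thm:main} (i) applies with $c=-a<0$. Let $\gamma\ne0$.

For any $a$, put $s:=a_1/a$ and $k:=\kappa/a$. Dividing the last two rows and columns of $M_c(r)$ by $a$, we get
\[
N=\begin{pmatrix}
1&\frac ca-\frac s2&s-\frac k2\\[2pt]
\frac ca-\frac s2&1+s&s(1+s)+\frac k2\\[2pt]
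s-\frac k2&s(1+s)+\frac k2&k(1+s)
\end{pmatrix}.
\]
For $c=0$, its leading $2\times2$ minor is $1+s-s^2/4$, and
\begin{equation}\label{det}
4\det N=k(4+8s+3s^2+s^3)-2k^2-8s^2(1+s)^2 .
\end{equation}
In the present case $s=\gamma r^\gamma/(\nu+r^\gamma)$ and $k=(1+\gamma)s$. So \eqref{det} equals $s\,\Pi(s)$, where
\begin{gather*}
\Pi(s):=(1+\gamma)(4+8s+3s^2+s^3)-2(1+\gamma)^2s-8s(1+s)^2,\\
\Pi(\gamma)=(1+\gamma)(\gamma^3-7\gamma^2-2\gamma+4).
\end{gather*}

Let $0<\gamma\le\gamma_*$ and $c=0$. Then $0<s\le\gamma$, and the leading $2\times2$ minor is positive. On $[0,\gamma]$ we have $\Pi''=6(1+\gamma)(1+s)-32-48s<0$, while $\Pi(0)>0$ and $\Pi(\gamma)\ge0$. Thus $\det N\ge0$, and $N$ is positive semidefinite. Since $2c=0<ra'$, Theorem~\ref{thm:main} (i) gives uniqueness for all monotone costs.

Conversely, uniqueness implies (A2) by Theorem~\ref{thm:main} (ii). Let $r^\gamma\to\infty$, so that $c/a\to0$ and $s\to\gamma$. The limit of $N$ is positive semidefinite. Its last diagonal entry $\gamma(1+\gamma)^2$ shows that $\gamma>0$. Its leading $2\times2$ minor shows that $\gamma<5$. Its determinant shows that $\Pi(\gamma)\ge0$. Hence $\gamma\le\gamma_*$.
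\end{proof}

Assumption (A2) also admits bounded, uniformly elliptic coefficients.

\begin{example}\label{ex}
Let $a(r)=1+r/(1+r)$. Then $a_1=r/(1+r)^2$ and $\kappa=2r/(1+r)^3$, so that $0<s\le\frac14$ and $4s^2\le k\le\frac8{27}$. The right side of \eqref{det} is at least $k(4-2k)-\frac{25}2s^2>0$. Hence the local coefficient $a(m(t,x))$ gives uniqueness for all monotone costs. On the other hand, let $K$ be any smooth, positive, nonconstant probability density. By Theorem~\ref{thm:nonlocal}, the coefficient $a(K*m(t,x))$ gives two solutions for some monotone costs, which depend on $K$.
\end{example}

\subsection{Well-posedness in dimension one}

In every dimension, \eqref{uV} shows that each flow is the density of a classical solution for suitable costs independent of $m$. In dimension one, classical estimates give existence for prescribed costs under the following assumption.

\medskip
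\textbf{(C1)} The costs $f$ and $g$ are defined for all $m\in\mathcal P$ and are Lipschitz continuous in $(t,x,m)$. Moreover, $\|f(t,\cdot,m)\|_{C^1}+\|g(\cdot,m)\|_{C^3}\le C_0$ for all $(t,m)$.

\begin{theorem}\label{thm:exist}
Let $n=1$ and $a(r)=\nu+r^\gamma$ with $\nu>0$ and $0<\gamma\le\gamma_*$. Let $f$ and $g$ be monotone and satisfy Assumption (C1). Then, for every $T>0$ and every $m_0\in\mathcal D$ with a H\"older continuous second derivative, FBPDEs \eqref{mfg} have exactly one classical solution. For each $t$, its density $m(t)$ has a H\"older continuous second derivative.
\end{theorem}

\begin{proof}
Uniqueness is Theorem~\ref{thm:power}. For existence we use the Schauder fixed point theorem, as in \cite{HT}. The parabolic estimates quoted below can be found in \cite{LSU,Lie}.

Let $\mathcal K$ be the set of functions $\bar m$ on $[0,T]\times\T$ with $0\le\bar m\le M$, $\int\bar m\,dx=1$ and $\|\bar m\|_{C^{\alpha/2,\alpha}}\le M'$. The constants are chosen below. This set is convex and compact for uniform convergence. For $\bar m\in\mathcal K$, the functions $a(\bar m)$ and $\Phi'(\bar m)$ are H\"older continuous, with values in $[\nu,\nu+2M^\gamma]$.

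Put $C_2:=C_0(1+T)$, and let $H$ be a smooth function with bounded derivatives which equals $p^2/2$ for $|p|\le C_2$. The problem
\[
\partial_tu+a(\bar m)\partial_{xx}u-H(\partial_xu)+f(t,x,\bar m(t))=0,\qquad u(T)=g(\cdot,\bar m(T)),
\]
has a unique classical solution. For some $\beta>0$, it is bounded in $C^{1+\beta/2,2+\beta}$ uniformly over $\mathcal K$. The derivative $p=\partial_xu$ is a weak solution of
\[
\partial_tp+\partial_x(a(\bar m)\partial_xp)-H'(p)\partial_xp+\partial_xf=0 .
\]
The maximum principle gives $|p|\le C_2$, so $H(p)=p^2/2$.

Let $m$ be the weak solution of the linear problem
\begin{equation}\label{linFP}
\partial_tm=\partial_x\big(\Phi'(\bar m)\partial_xm+pm\big),\qquad m(0)=m_0 .
\end{equation}
It is nonnegative and has mass one. For $l\ge2$, testing with $m^{l-1}$ gives
\[
\frac d{dt}\int m^l\,dx+\nu\int|\partial_xm^{l/2}|^2dx\le\frac{l^2C_2^2}{2\nu}\int m^l\,dx .
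\]
The Moser--Alikakos iteration \cite{Ali} bounds $m$ by a constant depending only on $\nu$, $C_2$, $T$ and $\|m_0\|_\infty$. We take this constant as $M$. The De Giorgi--Nash estimate then bounds $m$ in some $C^{\alpha/2,\alpha}$. The exponent and the bound depend only on $\nu$, $M$, $C_2$, $T$ and $m_0$, and we take them as $\alpha$ and $M'$.

Thus $\bar m\mapsto m$ maps $\mathcal K$ into itself. It is continuous, by the bounds above and uniqueness for the two decoupled problems. Hence it has a fixed point $m$. The Harnack inequality gives $m>0$. Since the coefficients of \eqref{linFP} are H\"older continuous, so is $\partial_xm$. Then \eqref{linFP} has H\"older continuous coefficients in nondivergence form, and $m\in C^{1+\beta'/2,2+\beta'}$ for some $\beta'>0$. The pair $(u,m)$ is the required solution.
\end{proof}

\subsection{Discussion on the master field}

In \cite[Subsection 3.3]{HT}, the master field is introduced as $U(t,x,\mathfrak m):=u^{t,\mathfrak m}(t,x)$, where $(u^{t,\mathfrak m},m^{t,\mathfrak m})$ is the solution which starts from $\mathfrak m$ at time $t$. This definition, and the flow property used with it, presuppose uniqueness. Theorem~\ref{thm:nonlocal} shows that monotone costs do not guarantee uniqueness when a volatility satisfying (B1) depends on $m$.

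In the setting of Theorem~\ref{thm:exist}, the field $U$ is well defined on positive densities with a H\"older continuous second derivative. Uniqueness gives the flow property, and therefore $u(t,x)=U(t,x,m(t))$. Moreover, \eqref{energy} and \eqref{terminal} do not require the two solutions to have the same initial density. They show that the map
\[
\mathfrak m\longmapsto U(t,\cdot,\mathfrak m)+\nu\log\mathfrak m+\frac1\gamma\mathfrak m^\gamma
\]
is monotone for every $t\in[0,T]$. This is the form in which monotonicity propagates for these games. We do not address the differentiability of $U$ in the measure.

\end{document}
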